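\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\pVar}{\widetilde{\mathrm{Var}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\scl}{\mathrm{sc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{Learning Deep Networks with Sparse Activations\\ under Every Distribution}
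\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a trained neural network, few neurons tend to fire on any one input. Awasthi, Dikkala, Kamath and Meka showed that this makes one hidden layer easier to learn under the uniform distribution. For arbitrary distributions in $n$ dimensions they proved a statistical query lower bound of $2^{\Omega(\sqrt n)}$, and they asked whether sparsity gives any computational advantage there.

We show that it does, and that the advantage extends to deep networks. ReLU networks of constant depth and polynomial size and weights, with $n^{o(1)}$ active neurons per layer, are PAC learnable under every distribution in time $2^{n^{1/2+o(1)}}$. For one hidden layer we obtain the same exponent in the agnostic model, assuming only that the total activation is small on average. Both results come from a new structure theorem. From any data set in $\R^n$ one can compute $2^{n^{1/2+o(1)}}$ subsets such that, for every small collection of linear functions, almost all of the data is partitioned by listed subsets on which those functions are nearly jointly Gaussian.
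\end{abstract}

\section{Introduction}\label{sec:intro}

The hidden layers of trained networks are often sparsely activated: each input switches on a few neurons, and different inputs switch on different ones. Awasthi, Dikkala, Kamath and Meka \cite{ADKM} proposed to study this phenomenon in the PAC model. They gave a quasi-polynomial time algorithm for one hidden layer, small weights and the uniform distribution on the hypercube.

The networks that motivate the question are deep, and their inputs are far from uniform. Sparsity is also a joint property of a network and its data, so a network may be sparse on its data and dense on uniformly random inputs. The first open problem of \cite{ADKM} accordingly asks for an algorithm that works under arbitrary distributions and beats the $(ns)^{O(n)}$ time known for $s$ neurons in $n$ dimensions. We solve this problem for the following larger class.

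\begin{definition}[Deep sparsely activated networks]\label{def:class}
The class $\cN^W_{n,s,k,D}$ consists of networks on $[-1,1]^n$ with $s$ ReLU neurons arranged in $D$ hidden layers. The preactivation of each neuron, and the output, is an affine function of the input and of the activations in earlier layers. All weights and biases have absolute value at most $W$. For every $x$ in the support of the distribution, at most $k$ neurons in each layer are \emph{active}, that is, have positive preactivation.
\end{definition}

After rescaling, the class $\mathcal H^{W,B}_{n,s,k}$ of \cite{ADKM} is contained in $\cN^{\max\{1,W,B\}}_{n,s,k,1}$.

\paragraph{Learning under general distributions.} Our main result assumes nothing about the distribution beyond the sparsity promise.

\begin{theorem}[Informal; see Theorem~\ref{thm:deep}]\label{thm:deep-informal}
The class $\cN^W_{n,s,k,D}$ is PAC learnable to error $\eps$, under every distribution, in time
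\[
\exp\Big(n^{1/2+o(1)}\cdot\poly\big((2k)^D,\ \log(sW/\eps)\big)\Big).
\]
\end{theorem}

Width, weights and accuracy enter the exponent only through their logarithms. The power $n^{1/2}$ matches the statistical query (SQ) lower bound of \cite{ADKM}, which holds already for $k=D=1$. Without sparsity, a single hidden layer has SQ complexity $2^{\Omega(n)}$. The same is true of sparse networks as soon as $k^D\ge n$, which explains the dependence on depth (Section~\ref{sec:lower}).

\paragraph{Noisy labels and sparsity on average.} Another question in \cite{ADKM} is what happens when sparsity fails on some inputs. For one hidden layer we need only a bound in expectation, and the labels may be arbitrary.

\begin{theorem}[Informal; see Theorem~\ref{thm:agnostic}]\label{thm:agn-informal}
Networks $\sum_{j\le s}u_j\relu(\ell_j(x))$ with $\ell_j$ affine and $\E\sum_j|u_j|\relu(\ell_j(x))\le k$ are agnostically learnable, under every distribution, in time $\exp\big(n^{1/2+o(1)}\poly(k/\eps,\log(sW))\big)$.
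\end{theorem}

The theorem holds for other monotone activations too. In particular, it agnostically learns halfspaces over the hypercube with integer weights up to $2^{n^{o(1)}}$, under every distribution, in time $2^{n^{1/2+o(1)}\poly(1/\eps)}$.

\paragraph{Every distribution is piecewise Gaussian.} Algorithms for uniform or Gaussian inputs use the fact that a preactivation is rarely close to its threshold. For a general distribution this fails. We recover it by cutting the data into pieces.

\begin{theorem}[Informal; see Theorem~\ref{thm:structure}]\label{thm:str-informal}
Given a data set in $\R^n$ and a parameter $q$, one can compute a list of $\exp(n^{1/2+o(1)}\poly(q))$ subsets with the following property. For any $q$ bounded affine functions, all but a $2^{-q}$ fraction of the data is partitioned by listed subsets on which the functions are approximately jointly Gaussian. On each subset, each function is measured in units of its standard deviation there, or $2^{-q}$ if that is larger.
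\end{theorem}

The list is computed without labels and without knowing the functions. The proof has three steps. First, an unknown unit vector can answer a long sequence of polynomial queries, to accuracy roughly $\theta$, while revealing only about $\theta^{-2}$ bits. Taking $\theta\approx n^{-1/4}$, we use such queries to enforce a Poincar\'e inequality, both on pieces of the data and on a pseudo-distribution that stands in for the unknown weights. Second, the two inequalities together make the high-order cumulants of $\ang{w,x}$ small. Third, a finite form of Marcinkiewicz's theorem shows that the remaining cumulants of order at least three are then small too.

Given the structure theorem, Theorem~\ref{thm:agn-informal} follows by piecewise polynomial regression. For Theorem~\ref{thm:deep-informal} we run a local search over activation patterns. By sparsity it tracks only $kD$ neurons at a time, and it ends at a region on which the entire network is almost always equal to one affine function.

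\subsection{Related Work}

The statistical conjecture of \cite{ADKM}, on Rademacher complexity, was proved up to logarithms by Li et al.\ \cite{LSJGH}. Our subject is running time. Circuits with few active gates have also been studied under the name of energy complexity \cite{UDM,UA}. Distribution-free kernel methods for ReLU networks take time exponential in the norms of the weights \cite{GKKT}. Under Gaussian inputs, deep networks can be learned in time exponential in a polynomial of their size and other parameters \cite{CKM}.

The closest algorithms are two recent ones for halfspaces. Alman, Patel and Servedio \cite{APS} learn any function of $s$ halfspaces, with unrestricted weights, in time $2^{\sqrt n(\log n)^{O(s)}}$. Like them, we look for a region in which all the threshold decisions are nearly constant. Their bound depends on the total number of halfspaces, and so does not apply to wide networks. Patel and Vempala \cite{PV} learn intersections of $s$ halfspaces with margin $\rho$ in time $\exp(O(\sqrt{n\log(1/\rho)\log s}))$, up to polynomial factors. Their method uses the convexity of the target. Both results concern noiseless labels, and neither implies nor is implied by ours.

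Classical results show that \emph{most} marginals of suitable high-dimensional data are Gaussian \cite{DF}, whereas we need all of them. Our decomposition is related in spirit to Lovett's $\sqrt{\mathrm{rank}}$ bound in communication complexity \cite{Lovett}, to its sum-of-squares version by Barak, Kothari and Steurer \cite{BKS}, and to Eldan's decompositions of measures \cite{Eldan}. Jiang, Lee and Vempala \cite{JLV} connected Poincar\'e constants with central limit theorems for inner products of log-concave vectors.

Several ingredients are adapted from elsewhere. The query lemma uses weighted majority \cite{LW} in the manner of private query release \cite{RR,HR}. The link between Appell polynomials \cite{Ansh}, cumulants and Poincar\'e inequalities is used in recent work on log-concave measures, for example \cite{BK}. Michelen and Sahasrabudhe \cite{MS} gave a quantitative form of Marcinkiewicz's theorem \cite{Marc}; we need one that uses finitely many moments. The local search is modelled on Bang's solution of the plank problem \cite{Bang}.

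\section{Preliminaries}\label{sec:prelims}

The loss of a predictor $f$ is $\cL_\cD(f)=\E_{(x,y)\sim\cD}\frac12(f(x)-y)^2$. An algorithm $(\eps,\delta)$-PAC learns a class if, whenever $y=h(x)$ for some $h$ in the class, it outputs $f$ with $\cL_\cD(f)\le\eps$ with probability at least $1-\delta$. Our learners are improper, and their time bounds cover both training and one evaluation of $f$. We count real arithmetic operations at unit cost and allow the standard matrix factorizations. Throughout, $n\ge3$, $W\ge1$ and $\eps\le1/2$.

A \emph{data set} is a finite multiset $V\subset\R^n$. We write $\E_V$ and $\sd_V$ for the mean and standard deviation under the uniform distribution on $V$. The Euclidean norm of a vector is $|x|$, and the Hilbert--Schmidt norm of a tensor is $\|S\|$.

\paragraph{Parameters.} Put
\[
\tau=\exp\big((\log n)^{2/3}\big)=n^{o(1)},\qquad r_0=3+\lceil(\log n)^{1/3}\rceil,\qquad \Gamma=10^{5r_0^2}.
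\]
The letter $q$ always denotes an integer that is at least $\tau$ and at least a large absolute constant. Thus $n^{1/r_0}\le q$, $\log n\le q$ and $\Gamma\le q^{O(1)}$. All data sets have at most $2^{2^q}$ points. We write $a\ll b$ to mean that $b$ is chosen as the power of two in $[a^C,2a^C)$, for a sufficiently large absolute constant $C$. In a chain such as $q\ll p\ll R$ the constants are chosen from left to right, and every member is $q^{O(1)}$. The symbol $T$ denotes a quantity of the form $\exp(\sqrt n\,q^{O(1)})$, which may change from line to line.

It is enough to label a known data set while reading few of its labels.

\begin{lemma}\label{lem:transductive}
Suppose a randomized procedure receives $M$ points with hidden labels in $[-B,B]$, reads at most $m$ labels, and predicts a value in $[-B,B]$ for each point. Suppose its expected average loss on a sample from $\cD^M$ is at most $\alpha$. Then $M-1$ examples from $\cD$ yield a predictor with expected loss at most $\alpha+2B^2m/M$.
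\end{lemma}
\begin{proof}
Fix the random bits and a uniformly random position in $[M]$. To predict at $x$, insert $x$ among the examples at that position and run the procedure. Output $0$ if it asks for the label of $x$. When $x$ is a fresh example, the position is independent of the combined sample, so this happens with probability at most $m/M$.
\end{proof}

We also use uniform convergence for linear classes \cite{AB}. Take a subset of an $m$-dimensional space of functions, possibly clipped to an interval, and compose it with a loss that is bounded by $B$ and $B$-Lipschitz. Then $\poly(m,B/\alpha,\log(1/\delta))$ samples estimate all the expected losses to within $\alpha$, with probability $1-\delta$.

\subsection{Cumulants and Pseudo-Expectations}

A \emph{pseudo-expectation} of degree $2R$ on $\R^d$ is a linear functional $\pE$ on polynomials of degree at most $2R$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le R$. It satisfies the Cauchy--Schwarz inequality. True expectations are examples. We write $\pVar f=\pE f^2-(\pE f)^2$.

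For an affine function $\zeta$, the normalized cumulant $c_r(\zeta)$ is the coefficient of $\lambda^r$ in the formal series $\log\pE e^{\lambda\zeta}$. Thus $c_1$ is the mean and $c_2$ is half the variance. The \emph{cumulant tensor} $C_r$ is the symmetric tensor with $c_r(\ang{u,w})=\ang{C_r,u^{\otimes r}}$, where $w$ is the underlying variable.

\begin{lemma}\label{lem:coeff}
For $1\le r\le N$ let $\gamma_r$ be a homogeneous polynomial of degree $r$ with $|\gamma_r|\le b^r$ on $[-1,1]^m$. For $1\le|\alpha|\le N$, the coefficient of $u^\alpha$ in $\exp(\sum_r\gamma_r(u))$ has absolute value at most $(30b)^{|\alpha|}$. In particular, if $p$ is even and a random variable $\zeta$ has $|c_r(\zeta)|\le b^r$ for $r\le p$, then $\|\zeta\|_{L^p}\le30pb$.
\end{lemma}
\begin{proof}
By polarization, $|\gamma_r|\le(2eb)^r$ on the complex unit polydisc. So $|\sum_r\gamma_r|\le1$ on the polydisc of radius $1/(4eb)$. Cauchy's estimate bounds the coefficient by $e(4eb)^{|\alpha|}$.
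\end{proof}

Marcinkiewicz's theorem says that if all cumulants beyond some order vanish, then so do all those of order at least three. We prove the following finite version in Appendix~\ref{apx:marc}.

\begin{lemma}\label{lem:marc}
Let $R\ge\Gamma$ be even. Suppose that, under a pseudo-expectation of degree $2R$, the affine function $\zeta$ has variance at most $\sigma^2$ and $|c_r(\zeta)|\le\delta^r$ for $r_0<r\le R$. Then
\[
|c_r(\zeta)|^{1/r}\le\Gamma\big(\sigma R^{-1/6}+\delta R^{1/3}\big)\qquad\text{for }3\le r\le R.
\]
\end{lemma}

\subsection{Gaussian Cells}

Let $K\le q$. For $S\subseteq\R^K$ put $S^+=S+(-1/q,1/q)^K$. For a function $F$ on $\R^K$, let $F^+(t)$ and $F^-(t)$ be its supremum and infimum on $\{t\}^+$.

\begin{definition}\label{def:cell}
Let $z$ be a random vector in $\R^K$, and let $g$ be Gaussian with the same mean and covariance. We call $z$ \emph{$q$-Gaussian} if, for every Borel set $S$,
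\[
\Pr[z\in S]\le(1+1/q)\Pr[g\in S^+]+2^{-q},
\]
and the same holds with $z$ and $g$ exchanged.

The \emph{scale} of an affine function $\ell$ on a data set $V$ is $\scl_V(\ell)=\max\{\sd_V(\ell),2^{-q}\}$. We call $V$ a \emph{Gaussian cell} for $\ell_1,\dots,\ell_K$ if the \emph{normalized vector} $z=(\ell_i/\scl_V(\ell_i))_{i\le K}$ is $q$-Gaussian on $V$ and satisfies $\|z(x)-\E_Vz\|_\infty\le\sqrt n\,q^{c_0}$ for all $x\in V$. Here $c_0$ is an absolute constant fixed by the proof of Theorem~\ref{thm:structure}.
\end{definition}

A Gaussian cell for a tuple is one for each of its subtuples. Integrating over level sets gives, for Borel $F:\R^K\to[0,B]$,
\begin{equation}\label{eq:transfer}
\E F(z)\le2\,\E F^+(g)+B2^{-q},\qquad \E F(g)\le2\,\E F^+(z)+B2^{-q}.
\end{equation}
The exponentially small additive error matters, because a given neuron of a sparse network fires rarely. The next lemma is proved in Appendix~\ref{apx:cells}.

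\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(a)] Let $q\ll Q$. Suppose the coordinates of $z\in\R^K$ have variance at most $1$, and $|c_r(\ang{u,z})|\le Q^{-r}$ for $3\le r\le Q$ and $\|u\|_\infty\le1$. Then $z$ is $q$-Gaussian.
\item[(b)] Let $V$ be a Gaussian cell with normalized vector $z$, and let $F:\R^K\to[0,1]$ be Borel. There is a polynomial $P$ on $\R^n$ of degree at most $d_0=\sqrt n\,q^{O(1)}$ with $F^-(z)-2^{-q}\le P\le F^+(z)+2^{-q}$ on $V$.
\item[(c)] Suppose that $V$ and disjoint subsets $V_1,V_2,\ldots$ of $V$ are all Gaussian cells for $\ell$. The $V_i$ with $\scl_{V_i}(\ell)>(1+q^{-1/2})\scl_V(\ell)$ cover at most an $e^{-\sqrt q/2}$ fraction of $V$.
\end{enumerate}
\end{lemma}

\section{Decomposing a Data Set into Gaussian Cells}\label{sec:structure}

\begin{theorem}\label{thm:structure}
Given $q$ and a data set $U\subset\R^n$, one can compute in time $\poly(|U|)\,T$ a family $\cV(U)$ of at most $T$ subsets of $U$, each of size at least $|U|/T$, where $T=\exp(\sqrt n\,q^{O(1)})$, such that the following holds. For any $K\le q$ affine functions bounded in absolute value by $2^q$ on $U$, there are disjoint members of $\cV(U)$ that are Gaussian cells for these functions and cover all but a $2^{-q}$ fraction of $U$.
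\end{theorem}

By adding zero functions we may assume $K=q$. The proof is built on a Poincar\'e inequality for polynomials. For $0<\theta\le1$ let
\[
N_\theta f(w)=\sum_{j\ge1}\theta^{2j}\|\nabla^jf(w)\|^2 .
\]
A pseudo-expectation of degree $2R$ is \emph{$(R,\theta)$-regular} if $\pE|w|^2\le1$ and
\begin{equation}\label{eq:regular}
\pVar f\le2\,\pE N_\theta f\qquad\text{whenever }\deg f\le R.
\end{equation}
A data set is regular if its uniform distribution is. Since \eqref{eq:regular} compares two quadratic forms in $f$, a violating $f$ can be found by linear algebra.

\begin{lemma}\label{lem:cumulants}
An $(R,\theta)$-regular pseudo-expectation has $\|C_r\|\le(2\theta)^{r-1}$ for $1\le r\le R$. Its covariance matrix has operator norm at most $2\theta^2$.
\end{lemma}
\begin{proof}
The second claim is \eqref{eq:regular} for linear $f$. For the first, define the symmetric Appell tensors $A_r(w)$ by the formal identity
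\[
e^{\ang{u,w}}\big/\,\pE e^{\ang{u,w}}=\sum_r\ang{A_r(w),u^{\otimes r}}.
\]
Then $A_0=1$ and $\pE A_r=0$ for $r\ge1$. If $S$ is a symmetric tensor with slices $S_i$, then $\partial_i\ang{A_r,S}=\ang{A_{r-1},S_i}$. Let $a_r=\sup_{\|S\|\le1}\pE\ang{A_r,S}^2$. By \eqref{eq:regular}, $a_r\le2\sum_{j=1}^r\theta^{2j}a_{r-j}$, and induction gives $a_r\le(3\theta^2)^r$.

Differentiating $\log\pE e^{\ang{u,w}}$ in $u_i$ gives $r(C_r)_i=\pE[w_iA_{r-1}]$. By Cauchy--Schwarz, $\|(C_r)_i\|^2\le a_{r-1}\pE w_i^2$. Now sum over $i$.
\end{proof}

\subsection{Answering Many Queries with Few Bits}

A \emph{query} is a polynomial $f$ of degree at most $R$ on $\R^d$. A number $c$ is a \emph{valid answer for $w$} if $(f(w)-c)^2\le N_\theta f(w)$.

\begin{lemma}\label{lem:queries}
There is a deterministic rule that, given $w$ in the unit ball of $\R^d$, validly answers any adaptive sequence of queries and has the following property. Let $\mathcal A$ be a deterministic procedure making at most $m$ queries. As $w$ varies, the transcripts of $\mathcal A$ all lie in a list of size $(2m+2t+1)^t$, where $t=O(R\theta^{-2}\log(2d))$. Each entry of the list is computed by one run of $\mathcal A$, with $e^{O(t)}$ additional time per query.
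\end{lemma}
\begin{proof}
We first build an estimator of $f(w)$ on a small sample space that does not depend on $w$. For $w_i\ne0$ let $h_i=\min\{\lceil2/|w_i|\rceil,2d\}$. Let $\xi$ equal $\mathrm{sign}(w_i)h_ie_i$ with probability $|w_i|/h_i\le w_i^2/2+1/(2d)$, and $0$ with the remaining probability. Then $\E\xi=w$ and $\E\xi\xi^\top\preceq3I$. The values of $\xi$ lie in a fixed set of size $4d^2+1$.

Draw $R$ blocks of $\lceil30/\theta^2\rceil$ independent copies of $\xi$. Let $\Omega$ be the resulting sample space and $\xi_1,\dots,\xi_R$ the block averages. These have covariance at most $\theta^2I/10$. Let $\hat f$ be the unique function of $R$ vectors that is symmetric, affine in each, and satisfies $\hat f(v,\dots,v)=f(v)$. By uniqueness,
\[
\hat f(\xi_1,\dots,\xi_R)=\sum_{j=0}^R\frac1{j!\binom Rj}\sum_{|J|=j}\Big\langle\nabla^jf(w),\bigotimes_{i\in J}(\xi_i-w)\Big\rangle .
\]
Terms with different $J\subseteq[R]$ are orthogonal. So $\hat f$, viewed as a function on $\Omega$, has mean $f(w)$ and variance at most $N_\theta f(w)/10$. By Chebyshev's inequality it is a valid answer with probability at least $9/10$.

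The rule keeps weights on $\Omega$, initially all $1$. On query $f$ it proposes a weighted median $c$ of $\hat f$, and returns $c$ if it is valid. Otherwise it makes a \emph{correction} and proposes again. A correction halves the weights on $\{\hat f\le c\}$ if $c<f(w)$, and on $\{\hat f\ge c\}$ if $c>f(w)$.

Each correction multiplies the total weight by at most $3/4$. It affects only points where $\hat f$ is invalid, and these have probability at most $1/10$. Hence after $t$ corrections some point has been halved at most $t/10$ times, and $2^{-t/10}\le|\Omega|(3/4)^t$. So there are at most $4\log_2|\Omega|$ corrections in the whole run. The transcript is determined by the positions and directions of the corrections among the proposals. We enumerate these.
\end{proof}

\subsection{Regularizing the Data}

\begin{lemma}\label{lem:partition}
Let $R\le q^{O(1)}$. A data set $V$ in the unit ball of $\R^n$ can be partitioned into at most $T$ sets that are $(R,n^{-1/4})$-regular, in time $\poly(|V|)\,T$.
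\end{lemma}
\begin{proof}
Let $\theta=n^{-1/4}$, and let each $x\in V$ answer queries by the rule of Lemma~\ref{lem:queries}. Consider a procedure that keeps the set $S$ of points of $V$ that would have given all the answers received so far. While $S$ is not regular, it queries a polynomial violating \eqref{eq:regular} on $S$. The final sets partition $V$, with one set per transcript. By Lemma~\ref{lem:queries}, it suffices to bound the number of queries by $\exp(q^{O(1)})$.

Follow the transcript of $x_0\in V$. On polynomials of degree at most $R$, define positive definite quadratic forms
\[
G_0(g)=g(x_0)^2+N_\theta g(x_0),\qquad G_S(g)=G_0(g)+\sum_{x\in S}g(x)^2.
\]
Taylor's formula gives $G_0\preceq G_S\preceq(1+e^4\theta^{-2R}|V|)G_0$. Suppose the query $f$ and answer $c$ shrink $S$ to $S'$. Put $g=f-c$ and $\nu=\sum_{x\in S}N_\theta f(x)$. The violation gives $\sum_Sg^2>2\nu$. Validity gives $\sum_{S'}g^2\le\nu$ and $G_0(g)\le2\nu$. Thus $G_{S'}(g)\le\frac34G_S(g)$. Since $G_{S'}\preceq G_S$, we get $\det G_{S'}\le\frac34\det G_S$. There are therefore $O((n+1)^R\log(2\theta^{-2R}|V|))=\exp(q^{O(1)})$ queries.
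\end{proof}

Next we show that a regular set has small inner products after a change of coordinates. Let $y,y',y_1,y_2,\ldots$ be independent uniform points of a data set $Y$. For even $m$ put $\beta_m=\|\ang{y,y'}\|_{L^m}$, so that $\beta_m^m=\|\E y^{\otimes m}\|^2$. For even $l$, a tensor $S$ of order $r$, a matrix $H$ and indices $t_1,\dots,t_r$ that need not be distinct,
\begin{equation}\label{eq:tensor}
\|\ang{S,y_{t_1}\otimes\cdots\otimes y_{t_r}}\|_{L^l}\le\|S\|\,\beta_{rl}^{r/2},\qquad
\|\ang{y,Hy'}\|_{L^l}\le\|H\|_{\rm op}\,\beta_l .
\end{equation}
Indeed, the $l$-th moment of the first expression is the inner product of $S^{\otimes l}$ with a tensor product of moment tensors of total order $rl$. That of the second is $\ang{\E y^{\otimes l},H^{\otimes l}\E y^{\otimes l}}$. Both bounds follow from Cauchy--Schwarz.

\begin{lemma}\label{lem:inner}
Let $q\ll R$. Let $X$ be an $(R^3,n^{-1/4})$-regular data set in the unit ball, with mean $\bar x$ and covariance $\Sigma$. Let $Y$ be its image under $x\mapsto y=(I/n+\Sigma)^{-1/2}(x-\bar x)$. Then
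\begin{equation}\label{eq:Y}
|y|\le2\sqrt n\ \text{ on }Y,\qquad\beta_{R^2}\le\sqrt n\,R^{O(1)}.
\end{equation}
\end{lemma}
\begin{proof}
The linear part of the map has norm at most $\sqrt n$, which gives the first claim. The covariance of $Y$ is at most $I$. By Lemma~\ref{lem:cumulants}, the cumulant tensors of $Y$ satisfy
\[
\|C_r\|\le n^{r/2}(2n^{-1/4})^{r-1}\le(2qn^{1/4})^r\qquad(r_0<r\le R^3).
\]
Fix an even $m\in[R^2,R^3]$, and let $\delta(y')=\max_{r_0<r\le m}|\ang{C_r,y'^{\otimes r}}|^{1/r}$. For fixed $y'$, the variable $\ang{y,y'}$ has mean zero and variance at most $4n$. By Lemmas~\ref{lem:marc} and~\ref{lem:coeff}, its $L^m$ norm is at most $30\Gamma m^2(2\sqrt n+\delta(y'))$.

For each $r$, apply \eqref{eq:tensor} with $l$ the least even integer that is at least $m/r$. Since $rl\le3m$, we obtain $\|\delta\|_{L^m}\le2mqn^{1/4}\beta_{3m}^{1/2}$. Hence the numbers $b_m=\max\{1,\beta_m/\sqrt n\}$ satisfy $b_m\le R^c\sqrt{b_{3m}}$ for an absolute constant $c$. Start at $m=R^2$ and iterate $J=\lceil\log_2\log_2(4n)\rceil$ times, which is allowed because $3^J\le R$. As $b_m\le4n$ for every $m$, we get $b_{R^2}\le2R^{2c}$.
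\end{proof}

\subsection{Regularizing the Unknown Weights}

In this subsection $q\ll p\ll R\ll R_1$ and $\theta=n^{-1/4}/R_1$. We fix a data set $Y$ satisfying \eqref{eq:Y}. For $w=(w_1,\dots,w_q)\in\R^{nq}$ we write $z(y)=(\ang{w_i,y})_{i\le q}$. We first show that a regular pseudo-expectation over $w$ proposes cells, together with a polynomial test of whether those cells suit a given $w$.

\begin{lemma}\label{lem:test}
Let $\pE$ be an $(R,\theta)$-regular pseudo-expectation on $\R^{nq}$ with $\pE\,\E_Yz_i^p\le1$ for all $i$. One can compute at most $2^p$ disjoint cells, covering all but a $(q+1)2^{-p}$ fraction of $Y$, and a polynomial $\Psi(w)$ with the following properties. It has degree at most $p^2$ and coefficients bounded by $\exp(R^{O(1)})$, and $\pE\Psi\le1/2$. If $w\in\R^{nq}$ has $\Psi(w)\le1$, then under the uniform distribution on each cell,
\begin{equation}\label{eq:small}
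|c_r(\ang{u,z})|\le p^{-4r}\qquad(3\le r\le p,\ \|u\|_\infty\le1).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The cells.} Repeated Cauchy--Schwarz gives $(\pE z_i(y)^2)^{p/2}\le\pE z_i(y)^p$. So all but a $q2^{-p}$ fraction of the points $y$ have $\pE z_i(y)^2\le4$ for every $i$. Group these points by the mean vector and covariance matrix of $z(y)$ under $\pE$, with each entry rounded to an interval of length $1/R$. There are at most $(9R)^{q+q^2}\le2^p$ groups. The cells are the groups that contain at least a $4^{-p}$ fraction of $Y$.

\emph{Independent copies.} Draw $y_1,\dots,y_p$ independently from $Y$. Let $v_{ti}\in\R^{nq}$ have $y_t$ in its $i$-th block and zeros elsewhere, so that $z_i(y_t)=\ang{w,v_{ti}}$. Let $C_r$ be the cumulant tensors of $\pE$. Define $\mathcal E$ as the event that
\begin{itemize}
\item $|\ang{C_r,v_{t_1i_1}\otimes\cdots\otimes v_{t_ri_r}}|\le R^{-r}$ for all $r_0<r\le R$ and all indices, and
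\item for $t\ne t'$, the covariance of $z_i(y_t)$ and $z_{i'}(y_{t'})$ under $\pE$ is at most $1/R$ in absolute value.
\end{itemize}
By Lemma~\ref{lem:cumulants}, \eqref{eq:tensor} and \eqref{eq:Y}, a quantity of the first kind has $L^R$ norm at most
\[
(2\theta)^{r-1}\beta_{R^2}^{r/2}\le n^{1/4}(2/R_1)^{r-1}R^{O(r)}\le R^{-3r}.
\]
Here we used $n^{1/4}\le q^r$, which holds because $r>r_0$. A quantity of the second kind has $L^R$ norm at most $2\theta^2\beta_{R^2}\le R^{-3}$. Markov's inequality and a union bound give $\Pr[\mathcal E^c]\le2^{-R}$.

Now fix a cell, and let $a$ and $\Sigma$ be the mean and covariance attached to one of its points. Condition on $y_1,\dots,y_p$ lying in the cell. Then $\mathcal E$ fails with probability at most $4^{p^2}2^{-R}$. Define polynomials $H_\alpha$ on $\R^q$ by
\[
\sum_\alpha H_\alpha(z)u^\alpha=\exp\big(\ang{u,z-a}-\tfrac12u^\top\Sigma u\big).
\]
For $u=(u_1,\dots,u_p)\in\R^{qp}$ put $\zeta=\sum_t\ang{u_t,z(y_t)}$. Through degree $R$ we have the formal identity
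\[
\pE\prod_{t=1}^p\Big(\sum_\alpha H_\alpha(z(y_t))u_t^\alpha\Big)=\exp\Big(\sum_r\gamma_r(u)\Big),
\]
where $\gamma_1=c_1(\zeta)-\sum_t\ang{u_t,a}$, $\gamma_2=c_2(\zeta)-\frac12\sum_tu_t^\top\Sigma u_t$, and $\gamma_r=c_r(\zeta)$ for $r\ge3$. These cumulants are taken under $\pE$.

Let $\|u\|_1\le1$, so that $\pVar\zeta\le4$. On $\mathcal E$ we have $|\gamma_1|,|\gamma_2|\le1/R$, and Lemma~\ref{lem:marc} applies with $\sigma=2$ and $\delta=1/R$. So $|\gamma_r|\le R^{-r/7}$ for all $r\le R$. Off $\mathcal E$ we still have $|\gamma_r|\le(4\sqrt n)^r$, because $\|C_r\|\le1$ and $|y|\le2\sqrt n$.

\emph{The test.} Let $h_\alpha(w)$ be the average of $H_\alpha(z(y))$ over the cell. For $1\le|\alpha|\le p$, Lemma~\ref{lem:coeff} gives
\[
\pE h_\alpha^p=\E_{y_1,\dots,y_p}\,\pE\prod_tH_\alpha(z(y_t))
\le(30qpR^{-1/7})^{p|\alpha|}+4^{p^2}2^{-R}(120qp\sqrt n)^{p^2}\le R^{-p|\alpha|/8}.
\]
Define
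\[
\Psi=\sum_{\text{cells}}\ \sum_{1\le|\alpha|\le p}\big(R^{|\alpha|/9}h_\alpha\big)^p.
\]
Then $\pE\Psi\le2^p\sum_{j\ge1}q^jR^{-pj/72}\le1/2$. The degree and coefficient bounds follow from the definition, since the entries of $a$ and $\Sigma$ are bounded by $4$ and $|y|\le2\sqrt n$.

Suppose $\Psi(w)\le1$. Then $|h_\alpha(w)|\le R^{-|\alpha|/9}$ on every cell. For $\|u\|_\infty\le1$, the moment generating function of $\ang{u,z}$ on the cell is
\[
\exp\big(\lambda\ang{u,a}+\tfrac12\lambda^2u^\top\Sigma u\big)\Big(1+\sum_{j\ge1}\eta_j\lambda^j\Big),\qquad|\eta_j|\le(qR^{-1/9})^j\ \text{ for }j\le p.
\]
For $|\lambda|\le R^{1/9}/(3q)$ we have $|\sum_{j\le p}\eta_j\lambda^j|\le1/2$. Cauchy's estimate for $\log(1+\sum_{j\le p}\eta_j\lambda^j)$ gives $|c_r|\le(3qR^{-1/9})^r\le p^{-4r}$ for $3\le r\le p$.
\end{proof}

If the true weights fail the test, then the test separates them from the pseudo-expectation. This lets us run a cutting-plane method.

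\begin{lemma}\label{lem:list}
In time $\poly(|Y|)\,T$ one can compute at most $T$ systems of cells, each as in Lemma~\ref{lem:test}, with the following property. Every $w^*\in\R^{nq}$ with $|w^*|^2\le1/2$ and $\max_i\E_Y\ang{w_i^*,y}^p\le1/2$ satisfies \eqref{eq:small} on all the cells of some system.
\end{lemma}
\begin{proof}
Identify a linear functional $\pE$ having $\pE1=1$ with its moment vector $(\pE w^\alpha)_{1\le|\alpha|\le2R}$. This vector has dimension $m=\exp(R^{O(1)})$. Run the central-cut ellipsoid method \cite{GLS}, starting from the ball of radius $\sqrt m$. At the current center $\pE$, choose a polynomial $P$ by the first applicable case below, and keep the halfspace $\{\pE':\pE'P\le\pE P\}$.
\begin{enumerate}
\item If $\pE P>1$ for some $P$ among $\pm w^\alpha$, $|w|^2$ and $\E_Yz_i^p$, take that $P$.
\item If $\pE f^2<0$ for some $f$ of degree at most $R$, take $P=-f^2$.
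\item If some $f$ violates \eqref{eq:regular}, normalize it so that $f(0)=0$ and its largest coefficient has absolute value $1$. Query $f$, receive $c$, and take $P=(f-c)^2-N_\theta f$.
\item Otherwise, apply Lemma~\ref{lem:test}, output its system of cells, and take $P=-\Psi$.
\end{enumerate}
Stop if $P$ is constant. We claim that if all answers are valid for $w^*$, then within $\exp(R^{O(1)})$ steps case 4 occurs with $\Psi(w^*)\le1$. Given the claim, we run this procedure for that many steps on every transcript from Lemma~\ref{lem:queries}. There are $\exp(\theta^{-2}R^{O(1)})=T$ transcripts, so the lemma follows.

Suppose that $\Psi(w^*)>1$ every time case 4 occurs. In cases 1 and 4 we then have $\pE P-P(w^*)\ge1/4$. In case 3 we have $P(w^*)\le0$, while
\[
\pE P\ge\pVar f-\pE N_\theta f>\pE N_\theta f\ge\theta^{2R}\max_{\alpha\ne0}(\pE\,\partial^\alpha f)^2\ge\exp(-R^{O(1)}).
\]
For the last inequality, write $f=\sum_\alpha f_\alpha w^\alpha$ and note that
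\[
\pE\,\partial^\alpha f/\alpha!=f_\alpha+\sum_{\alpha'>\alpha}\binom{\alpha'}{\alpha}f_{\alpha'}\,\pE w^{\alpha'-\alpha}.
\]
All moments lie in $[-1,1]$. Back-substitution through the $R$ degrees therefore bounds each $|f_\alpha|$ by $\exp(R^{O(1)})\max_{\alpha'\ne0}|\pE\,\partial^{\alpha'}f|$. Validity also gives $|c|\le\exp(R^{O(1)})$. So in cases 1, 3 and 4 the coefficients of $P$ are at most $\exp(R^{O(1)})$.

It follows that, for some $\eps_0=\exp(-R^{O(1)})$, no cut removes a pseudo-expectation whose moments are all within $\eps_0$ of those of the point $w^*$. This includes case 2, which removes no pseudo-expectation at all. Mix the point mass at $w^*$ with the uniform distribution on $[-1,1]^{nq}$, giving the latter weight $\eps_0/4$. By expansion in Legendre polynomials, the moment matrix of the mixture has least eigenvalue at least $\exp(-R^{O(1)})$. Hence a ball of radius $\exp(-R^{O(1)})$ about its moment vector stays inside every ellipsoid. Each step multiplies the volume by at most $e^{-1/(2m+2)}$, so there are at most $\exp(R^{O(1)})$ steps. This proves the claim.
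\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

Choose $q\ll Q\ll p\ll R\ll R_1$, with $Q$ as in Lemma~\ref{lem:cells}(a).

\paragraph{One round.} From a data set $V$ we compute at most $T$ subsets with the following property. If $z_1,\dots,z_q$ are affine and $\|z_i\|_{L^p(V)}\le1$, then all but a $2^{-p/2}$ fraction of $V$ is partitioned by computed subsets $V'$ on which
\begin{equation}\label{eq:round}
|c_r(\ang{u,z})|\le p^{-3r}\quad(3\le r\le p,\ \|u\|_\infty\le1),\qquad\|z-\E_{V'}z\|_\infty\le14\sqrt n.
\end{equation}

First we peel $V$ into layers. While the remaining set $V_0$ has at least $2^{-p}|V|$ points, choose coordinates on its affine hull in which it has mean $0$ and covariance $I/(2n)$, padding with zeros up to dimension $n$. At least half of $V_0$ lies in the unit ball, and we remove that part as a layer. There are at most $p+1$ layers. Since $\|z_i\|_{L^p(V_0)}\le2$, the linear part of $z_i$ has squared norm at most $8n$ in these coordinates.

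Partition each layer into $(R^3,n^{-1/4})$-regular pieces by Lemma~\ref{lem:partition}. Change coordinates on each piece as in Lemma~\ref{lem:inner}, and output all the cells from Lemma~\ref{lem:list}.

For the analysis, discard the pieces on which some $z_i$ has $L^p$ norm above $2$. They make up at most a $q2^{-p}$ fraction of $V$. On any other piece $X$ we have $z_i-\E_Xz_i=\ang{w_i,y}$, where
\[
|w_i|^2\le8+\sd_X(z_i)^2\le12,\qquad\|\ang{w_i,y}\|_{L^p}\le4.
\]
Thus $w^*=w/(5\sqrt q)$ meets the conditions of Lemma~\ref{lem:list}. Rescaling \eqref{eq:small} gives the first part of \eqref{eq:round}. The second part follows from $|\ang{w_i,y}|\le7\sqrt n$. The uncovered fraction is at most $(2q+2)2^{-p}\le2^{-p/2}$.

\paragraph{Iteration.} The bound \eqref{eq:round} is useful only if the functions have not become much smaller on $V'$. If they have, we rescale and repeat. Let $\cV(U)$ consist of all sets obtained from $U$ by at most $2q^2+1$ successive rounds.

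Fix $\ell_1,\dots,\ell_q$ and put
\[
s_i(V)=\max\big\{2^{-q},\ \min_b\|\ell_i-b\|_{L^p(V)}\big\}\in[2^{-q},2^q].
\]
Starting from $V=U$, partition $V$ as above for $z_i=(\ell_i-b_i)/s_i(V)$, where $b_i$ attains the minimum. Discard each part $V'$ with $s_i(V')>(1+\frac1{2q})s_i(V)$ for some $i$. By Markov's inequality these parts form at most a $qe^{-p/(4q)}$ fraction of $V$. Call a remaining part \emph{final} if $s_i(V')\ge s_i(V)/4$ for all $i$, and recurse on the others. On those, $\prod_is_i$ has been multiplied by at most $\sqrt e/4<1/2$. So the recursion ends within $2q^2+1$ rounds, and the final parts cover all but a $2^{-q-1}$ fraction of $U$.

Let $V'$ be final, with parent $V$. We claim that $\scl_{V'}(\ell_i)\ge s_i(V)/(120p)$. This is clear if $s_i(V')=2^{-q}$. Otherwise Lemma~\ref{lem:coeff} and \eqref{eq:round} give
\[
1/4\le\|z_i-\E_{V'}z_i\|_{L^p(V')}\le30p\max\{\sd_{V'}(z_i),p^{-3}\},
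\]
which proves the claim. The normalized vector on $V'$ therefore has cumulants at most $(120p^{-2})^r\le Q^{-r}$, and it stays within $1680p\sqrt n$ of its mean in each coordinate. By Lemma~\ref{lem:cells}(a), $V'$ is a Gaussian cell.

Finally, delete all members of $\cV(U)$ with fewer than $2^{-q-1}|U|/|\cV(U)|$ points. This uncovers at most a further $2^{-q-1}$ fraction of $U$.\qed

\section{Learning Deep Networks under General Distributions}\label{sec:deep}

\begin{theorem}\label{thm:deep}
There is an algorithm that $(\eps,\delta)$-PAC learns $\cN^W_{n,s,k,D}$ under every distribution on $[-1,1]^n$, with sample complexity and running time
\[
\exp\Big(\sqrt n\,\big(\tau\,(2k)^D\log(nsW/\eps)\big)^{O(1)}\Big)\log^2(2/\delta),\qquad\tau=e^{(\log n)^{2/3}}.
\]
The implied constant is absolute.
\end{theorem}

We will find a cell, and a polynomial weight on it, under which almost all points have the same active neurons. The search that produces them is used only in the analysis. The algorithm finds an equally good predictor by linear programming.

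\paragraph{Rounding.} Let $h$ be the target. Put $L=\lceil4W(n+s+1)\rceil$, $B=L^{D+1}$, $\eta=\eps/(100B^2)$, $\gamma=1/\lceil B^2/\eta\rceil$ and $e_l=\gamma L^{2l}$. The activations in layer $l$ are at most $L^l$, and $|h|\le B$.

Round all inputs and parameters toward zero to multiples of $\gamma$. Then subtract $e_l$ from each preactivation in hidden layer $l$. We claim that each new preactivation in layer $l$ lies below the old one, by at most $2e_l$. Indeed, by induction the two differ before the subtraction by at most $(n+s+1)(2We_{l-1}+\gamma L^{l-1})\le e_l$. So the rounded network is still $k$-sparse on the rounded inputs. Its output is within $e_{D+1}\le\eta$ of the label. From now on we work with the rounded network and the rounded inputs.

For a set $A$ of neurons, replace the ReLU by the identity at neurons in $A$ and by zero elsewhere. The preactivation of neuron $j$ becomes an affine function $\ell_j^A$, and the output becomes an affine function $\ell^A_{\rm out}$. All these functions are bounded by $B$. On rounded inputs, each $\ell_j^A$ takes values in $\rho\mathbb Z$, where $\rho=\gamma^{D+1}$. The function $\ell_j^A$ depends only on the part of $A$ below the layer of $j$. It equals the actual preactivation at $x$ whenever that part agrees with the set $A(x)$ of neurons active at $x$.

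\paragraph{A potential.} For a large absolute constant $C$, put $\Lambda=C(100k)^{2D+1}\log(s/\eta)$. Take the least $q$ allowed in Section~\ref{sec:prelims} with $q\ge C\Lambda^2+\log_2(B/\rho)$. For each layer $l$ set
\[
b_l=(100k)^{-l},\qquad H_l=\Lambda2^lb_l^2,\qquad G_l=H_l/(100k).
\]
Then $C\log(s/\eta)\le G_l\le\Lambda$ for $l\le D$. Define
\[
\varphi(t)=\begin{cases}2t&t\le0,\\2t-t^2&0\le t\le1,\\1&t\ge1,\end{cases}
\qquad\phi_l(t)=H_l\varphi(t/b_l)-G_l,\qquad\Phi_A(t)=\sum_{j\in A}\phi_{l(j)}(t_j),
\]
where $l(j)$ is the layer of $j$. Each $\phi_l$ is nondecreasing and concave, and
\begin{equation}\label{eq:curvature}
\phi_l(t+v)+\phi_l(t-v)\ge2\phi_l(t)-2\Lambda2^lv^2 .
\end{equation}
If $A$ has at most $k$ neurons per layer, then $\Phi_A\le\sum_lkH_l\le\Lambda$, and $\Phi_A$ is $\Lambda$-Lipschitz in the $\ell_\infty$ norm. In particular, a displacement of $1/q$ changes $e^{\Phi_A}$ by a factor of at most $2$.

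A \emph{state} is a pair $(V,A)$ such that $A$ has at most $k$ neurons per layer and $V$ is a Gaussian cell for $(\ell_j^A)_{j\in A}$. Write $z$ for the normalized vector. The \emph{weight} of $x\in V$ is $e^{\Phi_A(z(x))}$. The \emph{value} $Z(V,A)$ is the average weight on $V$.

\begin{lemma}\label{lem:step}
Let $(V,A)$ be a state of value $Z\ge1$, where the network is $k$-sparse on $V$. Suppose the points with $A(x)\ne A$ carry more than an $\eta$ fraction of the weight. Then there is a state $(V',A')$ of value at least $2Z$, with $V'=V$ or $V'\in\cV(V)$.
\end{lemma}
\begin{proof}
For each point with $A(x)\ne A$, look at the lowest layer where the two sets differ. Assign the point to a neuron of that layer on which they differ, choosing a member of $A$ if possible. Some neuron $j$ receives a set $S$ of points carrying at least an $\eta/s$ fraction of the weight.

Let $l=l(j)$ and $G=G_l$, and let $J$ be the part of $A$ in layers $1,\dots,l$. We will take $A'$ to be $J\setminus\{j\}$, $J$ or $J\cup\{j\}$. None of these choices changes the functions $\ell_i=\ell_i^A$ in layers up to $l$. The higher layers contribute at most $2kH_{l+1}=G/25$ to $\Phi_A$. Hence
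\begin{equation}\label{eq:S}
\E_V\big[e^{\Phi_J(z)}\one_S\big]\ge e^{-G/25}(\eta/s)Z\ge e^{-G/10}Z.
\end{equation}

Suppose first that $j\in A$. On $S$ we have $\ell_j\le0$, so $\phi_l(z_j)\le-G$. Then $Z(V,J\setminus\{j\})\ge e^{9G/10}Z\ge2Z$.

Now suppose $j\notin A$, and put $J'=J\cup\{j\}$. By the way points were assigned, every neuron of $J'$ is active on $S$. So $J'$ has at most $k$ neurons per layer, and $\ell_i\ge\rho$ on $S$ for all $i\in J'$.

Apply Theorem~\ref{thm:structure} to $V$ and $(\ell_i)_{i\in J'}$. Discard the uncovered points, and the cells on which the scale of some $\ell_i$, $i\in J$, has grown by more than a factor $1+q^{-1/2}$. By Lemma~\ref{lem:cells}(c), we discard at most a fraction $2^{-q}+qe^{-\sqrt q/2}\le e^{-3\Lambda}$ of $V$. This lowers \eqref{eq:S} by at most $e^{-2\Lambda}$. For $t,a\ge0$, concavity gives $\varphi(t/(1+a))\ge\varphi(t)-a$. So at the remaining points of $S$, passing to the scales of the new cells lowers $\Phi_J$ by at most $\Lambda q^{-1/2}\le1$. By averaging, some cell $V'$, with normalized vector $z'$, satisfies
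\begin{equation}\label{eq:Vprime}
\E_{V'}\big[e^{\Phi_J(z')}\one\{\ell_j\ge\rho\}\big]\ge e^{-G/5}Z.
\end{equation}
Both $(V',J)$ and $(V',J')$ are states. We show that one of them has value at least $2Z$.

If $\sd_{V'}(\ell_j)<2^{-q}$, then $\ell_j\ge\rho$ implies $z'_j\ge1$ and so $\phi_l(z_j')=H_l-G\ge G$. In this case $Z(V',J')\ge2Z$.

Otherwise $z_j'$ has variance $1$. Let $g$ be Gaussian with the same mean and the same covariance $\Sigma$ as $z'$. By \eqref{eq:transfer} and \eqref{eq:Vprime},
\begin{equation}\label{eq:gauss}
\E\big[e^{\Phi_J(g)}\one\{g_j\ge-1/q\}\big]\ge e^{-G/4}Z.
\end{equation}
Put $\alpha=b_l/(8k)$, and let $v$ be $\alpha$ times the $j$-th column of $\Sigma$. Then $v_j=\alpha$ and $\|v\|_\infty\le\alpha$. The shifts $\pm v$ cost only a second-order amount on $J$, while $+v$ gains a first-order amount at $j$. Precisely, \eqref{eq:curvature} gives
\[
\Phi_J(g+v)+\Phi_J(g-v)\ge2\Phi_J(g)-4k\Lambda2^l\alpha^2=2\Phi_J(g)-6.25\,G,
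\]
and if $g_j\ge-1/q$ then $\phi_l(g_j+\alpha)\ge H_l/(8k)-G-1=11.5\,G-1$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:bang}
e^{\Phi_{J'}(g+v)}+e^{\Phi_J(g-v)}\ge2e^{2G}e^{\Phi_J(g)}\one\{g_j\ge-1/q\}.
\end{equation}

It remains to undo the shifts. Let $\bar g_j=g_j-\E g_j$. The law of $g\pm v$ has density $\exp(\pm\alpha\bar g_j-\alpha^2/2)$ with respect to that of $g$. Where $|\bar g_j|\le3\sqrt\Lambda$, this density is at most $e^{4\sqrt G}$. The complementary region has probability at most $e^{-2\Lambda}$ under either shifted law. Thus $\E F(g\pm v)\le e^{4\sqrt G}\E F(g)+e^{-\Lambda}$ whenever $0\le F\le e^\Lambda$. Together with \eqref{eq:gauss} and \eqref{eq:bang}, this gives
\[
\E e^{\Phi_{J'}(g)}+\E e^{\Phi_J(g)}\ge e^{-4\sqrt G}\big(2e^{7G/4}Z-2e^{-\Lambda}\big)\ge e^GZ.
\]
By \eqref{eq:transfer} again, $Z(V',J')+Z(V',J)\ge(e^GZ-1)/4\ge4Z$.
\end{proof}

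Let $\cV^*(U)$ consist of $U$ and all sets obtained from it by at most $2\Lambda$ successive applications of Theorem~\ref{thm:structure}. Since $\Lambda\le q$, this family again has at most $T$ members, each of size at least $|U|/T$.

\begin{lemma}\label{lem:weak}
Let $U$ be a data set of rounded inputs from the support of the distribution, with labels $y$. There are $V\in\cV^*(U)$ and polynomials $P,P'$ of degree at most $d_0+1$ such that
\begin{equation}\label{eq:LP}
0\le P\le1\ \text{ and }\ |P'|\le BP\ \text{ on }V,\qquad\E_VP\ge e^{-\Lambda}/6,
\end{equation}
and $\E_V|Py-P'|\le15B\eta\,\E_VP$.
\end{lemma}
\begin{proof}
The state $(U,\emptyset)$ has value $1$, and no state has value above $e^\Lambda$. So at most $2\Lambda$ applications of Lemma~\ref{lem:step} lead to a state $(V,A)$ of value at least $1$ in which the points with $A(x)\ne A$ carry at most an $\eta$ fraction of the weight.

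Apply Lemma~\ref{lem:cells}(b) to $F=e^{\Phi_A-\Lambda}$. Add $2^{-q}$ to the resulting polynomial and divide by $3$. This gives $P$ with $F(z)/6\le P\le\min\{1,F(z)+2^{-q}\}$ on $V$. Let $P'=P\ell^A_{\rm out}$. Then \eqref{eq:LP} holds, and
\[
\E_V[P\one\{A(x)\ne A\}]\le\eta\,\E_VF(z)+2^{-q}\le7\eta\,\E_VP.
\]
Finally, $|y-\ell^A_{\rm out}|$ is at most $\eta$ where $A(x)=A$, and at most $2B$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
We give a procedure for Lemma~\ref{lem:transductive}. It works in stages, like the algorithm for decision lists \cite{Rivest}. Let $U$ be the set of points that do not yet have a prediction.

Compute $\cV^*(U)$, and for each member $V$ read the labels of $T$ random points of $V$. The functions $Py-P'$ lie in a space of dimension at most $2(n+1)^{d_0+1}$, and under \eqref{eq:LP} they are bounded by $2B$. So we can estimate $\E_V|Py-P'|$ to within $B\eta e^{-\Lambda}/6$, simultaneously for all $V$ and all pairs satisfying \eqref{eq:LP}. For each $V$, use linear programming to look for a pair that satisfies \eqref{eq:LP} and whose estimate is at most $16B\eta\,\E_VP$. If the estimates are accurate, then a solution exists for some $V$ by Lemma~\ref{lem:weak}, and every solution has $\E_V|Py-P'|\le17B\eta\,\E_VP$.

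Take any solution. Select each $x\in V$ independently with probability $P(x)$, and give it the prediction $P'(x)/P(x)\in[-B,B]$. The expected total absolute error on the selected points is at most $17B\eta$ times their expected number. That number is at least $|U|/T_0$ for some $T_0=\exp(\sqrt n\,q^{O(1)})$. Run $\lceil T_0\log(1/\eta)\rceil$ stages, or stop earlier if $U$ is empty or no solution is found. Predict $0$ on the points that remain.

Choose the sample sizes so that the probability of any inaccurate estimate, in any stage, is at most $\eta$. Apart from that event, the expected fraction of points remaining is at most $\eta$. The loss at a point is at most $B$ times the absolute error, and at most $2B^2$. So the expected average loss is at most $21B^2\eta$.

The number $m$ of labels read is at most $T$, regardless of the size $M$ of the data set. Take $M=\lceil m/\eta\rceil$, which is at most $2^{2^q}$. Lemma~\ref{lem:transductive} gives a predictor with expected loss at most $23B^2\eta\le\eps/4$. Its loss is at most $\eps/2$ with probability at least $1/2$. Build $O(\log(2/\delta))$ independent predictors and choose the best on a validation sample. The time bound follows from $q=(\tau(2k)^D\log(nsW/\eps))^{O(1)}$.
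\end{proof}

\section{Agnostic Learning with Sparsity on Average}\label{sec:agnostic}

Consider networks $h(x)=\sum_{j=1}^su_j\psi_j(\ell_j(x))$ on $[-1,1]^n$. Each $\psi_j:\R\to[0,\infty)$ is nondecreasing and $W$-Lipschitz, with $\psi_j(0)\le W$. The $u_j$ and the coefficients of the affine functions $\ell_j$ are at most $W$ in absolute value. The \emph{activation mass} of $h$ is $\E_\cD\sum_j|u_j|\psi_j(\ell_j(x))$. For example, if each neuron contributes at most $1$ in absolute value and on average at most $k$ contributions are nonzero, then the activation mass is at most $k$.

\begin{theorem}\label{thm:agnostic}
Let $k\ge1$. There is an algorithm that, for every distribution $\cD$ on $[-1,1]^n\times[-1,1]$, outputs with probability at least $1-\delta$ a predictor $f$ with $\cL_\cD(f)\le\cL_\cD(h)+\eps$ for all such networks $h$ of activation mass at most $k$. Its sample complexity and running time are
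\[
\exp\Big(\sqrt n\,\big(\tau k\log(nsW)/\eps\big)^{O(1)}\Big)\log^2(2/\delta).
\]
The same holds for the absolute loss.
\end{theorem}

For a data set $U\subset[-1,1]^n$, let $\mathcal F(U)$ be the span of the functions $\one_VP$ with $V\in\cV(U)$ and $\deg P\le d_0$. Its dimension is at most $T$. This one space approximates every neuron, with an error proportional to that neuron's mean.

\begin{lemma}\label{lem:neuron}
Let $B=3nW^2\le2^q$. For every neuron $\psi(\ell)$ as above there is $f\in\mathcal F(U)$ with
\[
\E_U|f-\psi(\ell)|\le O(q^{-1/2})\,\E_U\psi(\ell)+O(B2^{-q}).
\]
\end{lemma}
\begin{proof}
Truncating $\psi$ at $B$ does not change the neuron on $[-1,1]^n$. Apply Theorem~\ref{thm:structure} to $\ell$, and put $f=0$ on the uncovered points. It suffices to prove the bound on each cell $V$.

Write $\psi(\ell)=F(z)$ with $z=\ell/\scl_V(\ell)$. Lemma~\ref{lem:cells}(b) gives a polynomial whose mean error on $V$ is at most $E+B2^{-q}$, where $E=\E_V[F(z+1/q)-F(z-1/q)]$. If $\sd_V(\ell)<2^{-q}$, then $E\le W2^{-q}$ by the Lipschitz property.

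Otherwise the comparison Gaussian $g$ has variance $1$. Within distance $2\sqrt q$ of its mean, the densities of $g\pm2/q$ are $1\pm O(q^{-1/2})$ times that of $g$. Outside this range all three have mass at most $2^{-q}$. Using \eqref{eq:transfer} twice, and omitting additive terms $O(B2^{-q})$, we get
\[
E\le2\,\E[F(g+2/q)-F(g-2/q)]\le O(q^{-1/2})\,\E F(g)\le O(q^{-1/2})\big(\E_VF(z)+E\big).
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Take $q\ge C(k/\eps)^2+C\log(nsW/\eps)$, and fix $h$. Let $U$ be a sample from $\cD$. Summing Lemma~\ref{lem:neuron} over the neurons gives $f_h\in\mathcal F(U)$ such that the expectation of $\E_U|f_h-h|$ is at most $\eps$.

We now argue as for polynomial regression \cite{KKMS}. Let $\chi(t)=t^2/2$ for $|t|\le2$ and $\chi(t)=2|t|-2$ otherwise. This function is convex and $2$-Lipschitz, and it is at most $t^2/2$. For $|y|\le1$, the value $\chi(a-y)$ is at least the loss of $a$ clipped to $[-1,1]$. Read the labels of $T$ random points of $U$, minimize the empirical mean of $\chi(f-y)$ over $\mathcal F(U)$ to within $\eps$, and clip the result. Comparison with $f_h$ bounds its expected empirical loss by $\cL_\cD(h)+3\eps$. Uniform convergence for the clipped class and Lemma~\ref{lem:transductive} then give a predictor with expected loss at most $\cL_\cD(h)+O(\eps)$.

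The algorithm does not depend on $h$, so we may replace $\cL_\cD(h)$ by its infimum $\mathrm{opt}\le1/2$. By Markov's inequality the loss is at most $\mathrm{opt}+O(\eps)$ with probability $\Omega(\eps)$. Repeat $O(\log(2/\delta)/\eps)$ times, validate, and rescale $\eps$. For the absolute loss, use $\chi(t)=|t|$.
\end{proof}

A halfspace on $\{-1,1\}^n$ with integer coefficients equals $2\psi(\ell)-1$ for a ramp $\psi$ with values in $[0,1]$. This is a network of activation mass at most $3$. For labels $y\in\{-1,1\}$, thresholding $f$ at a uniform point of $[-1,1]$ has classification error $\frac12\E|f-y|$. So the version for the absolute loss gives the result on halfspaces stated in the introduction.

\section{Lower Bounds}\label{sec:lower}

Known constructions show where the two main features of our running times come from. Recall that an SQ algorithm for parities on $m$ uniform bits needs $2^{\Omega(m)}$ queries or tolerance $2^{-\Omega(m)}$ \cite{BFJKMR}. The bounds below concern SQ algorithms or are reductions. They are not unconditional bounds on running time.

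\paragraph{The exponent $1/2$.} This construction is from \cite{ADKM}. For $v\in\{0,1\}^m$, the parity of the bits in $S$ equals
\[
\sum_{1\le a\le m,\ a\text{ odd}}2\,\relu\Big(\tfrac12-\big(\textstyle\sum_{i\in S}v_i-a\big)^2\Big).
\]
Each preactivation is affine in the $n=m^2$ products $v_iv_j$. At most one neuron is active, and the activation mass is at most $1$. So the SQ complexity is $2^{\Omega(\sqrt n)}$ for $k=D=1$ and polynomial weights.

If the labels are flipped with probability $1/10$, an agnostic learner with small constant $\eps$ still predicts the parity on most inputs, and self-correction recovers $S$. A running time of $2^{n^{1/2-c}}$ in Theorem~\ref{thm:agnostic} would therefore learn noisy parities in time $2^{O(m^{1-2c})}$. The algorithm of Blum, Kalai and Wasserman \cite{BKW} takes time $2^{O(m/\log m)}$.

\paragraph{The dependence on sparsity and depth.} Here we use the familiar sawtooth construction \cite{Telgarsky}.

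\begin{proposition}
Let $k\ge2$ and $m=\min\{n,k^D\}$. An SQ algorithm for $\cN^{2k}_{n,kD,k,D}$ with small constant error needs $2^{\Omega(m)}$ queries or tolerance $2^{-\Omega(m)}$.
\end{proposition}
\begin{proof}
On $[0,1]$ we have $\mathrm{dist}(kt,2\mathbb Z)=k\,\relu(t)+2k\sum_{i=1}^{k-1}(-1)^i\relu(t-i/k)$. The $D$-fold composition of this map is $\mathrm{dist}(k^Dt,2\mathbb Z)$. Applied to $t=k^{-D}\sum_{i\in S}x_i$, with $x\in\{0,1\}^n$ and $S\subseteq[m]$, it computes the parity of the bits in $S$.
\end{proof}

Thus no SQ algorithm has complexity $2^{o(n)}$ once $k^D\ge n$. For polynomial size and weights, Theorem~\ref{thm:deep} gives time $2^{o(n)}$ whenever $(2k)^D\le n^c$, for an absolute constant $c>0$.

\section{Discussion \& Future Directions}\label{sec:discussion}

Activation sparsity gives a computational advantage under every input distribution, and the advantage persists through several layers. The reason is that an arbitrary distribution can be treated as Gaussian, in a few unknown directions at a time, at a cost of $2^{n^{1/2+o(1)}}$. Sparsity ensures that a few directions at a time are enough.

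Several questions remain. The $n^{o(1)}$ factor comes from Lemma~\ref{lem:marc}, and we do not know whether it can be made polylogarithmic. We have not optimized the polynomial in $(2k)^D$, and the algorithms are not practical. The dependence on $\log W$ excludes weights that need polynomially many bits. For deep networks our proof uses noiseless labels and sparsity on the whole support, so a common generalization of Theorems~\ref{thm:deep} and~\ref{thm:agnostic} is open. Finally, Theorem~\ref{thm:structure} makes no reference to networks, and it may let other algorithms for Gaussian inputs be carried over to arbitrary distributions.

\appendix

\section{Proof of Lemma~\ref{lem:marc}}\label{apx:marc}

We use a truncated form of the inequality $|\E e^{\lambda\zeta}|\le\E e^{(\mathrm{Re}\,\lambda)\zeta}$. Suppose the lemma fails. Center and rescale $\zeta$ so that $c_1=0$ and $\max_{3\le r\le R}|c_r|^{1/r}=1$. Then $\sigma\le R^{1/6}/\Gamma$ and $\delta\le R^{-1/3}/\Gamma$. In particular, the maximum is attained at some $r\le r_0$. Put
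\[
P(\lambda)=\sum_{r=2}^Rc_r\lambda^r,\qquad m(t)=\max_{3\le r\le r_0}|c_r|t^r.
\]
We have $m(1)=1$, and $m(t)\ge t^3$ for $t\ge1$. Choose $t_1\in[1,R^{1/3}]$ with $m(t_1)=R/(10r_0)$. The terms not covered by $m$ satisfy
\begin{equation}\label{eq:rest}
|c_2|t_1^2+\sum_{r_0<r\le R}|c_r|t_1^r\le R/\Gamma^2+1\le2R/\Gamma.
\end{equation}

As a function of $\log t$, the function $\log m(t)$ is piecewise linear with at most $r_0$ pieces. So there is an interval $[t/100,100t]\subseteq[10^{-4r_0}t_1,t_1]$ on which a single index $r$ attains the maximum. Put $h=m(t)$. Then
\[
h\ge10^{-4r_0^2}R/(10r_0)\ge100R/\Gamma\ge100,
\]
and $|c_{r'}|t^{r'}\le100^{-|r-r'|}h$ for $3\le r'\le r_0$. With \eqref{eq:rest}, this gives $|P(\lambda)-c_r\lambda^r|\le h/20$ for $|\lambda|\le t$.

The equation $c_r\lambda^r=h$ has $r\ge3$ equally spaced solutions on the circle $|\lambda|=t$. One of them has $|\mathrm{Re}\,\lambda|\le\frac{\sqrt3}2t$. For this $\lambda$,
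\[
\mathrm{Re}\,P(\lambda)\ge0.95\,h,\qquad P(\mathrm{Re}\,\lambda)\le\big((\sqrt3/2)^3+0.05\big)h\le0.7\,h.
\]

Write $e^{P(\mu)}=\sum_jb_j\mu^j$. Then $b_j=\pE\zeta^j/j!$ for $j\le R$. By \eqref{eq:rest} and the choice of $t_1$, we have $\sum_j|b_j|t_1^j\le e^{R/5}$. Since $t\le t_1/100$, it follows that $\sum_{j>R/2}|b_j|t^j\le1$.

Let $u=\sum_{j\le R/2}(\lambda\zeta/2)^j/j!$. For $j\le R/2$, the coefficients of $\zeta^j$ in $u^2$ and in $u\bar u$ are $\lambda^j/j!$ and $(\mathrm{Re}\,\lambda)^j/j!$ respectively. For larger $j$, both have modulus at most $t^j/j!$. Hence
\[
|\pE u^2-e^{P(\lambda)}|\le2,\qquad|\pE u\bar u-e^{P(\mathrm{Re}\,\lambda)}|\le2.
\]
On the other hand $|\pE u^2|\le\pE u\bar u$, because $u\bar u-\mathrm{Re}(e^{2i\alpha}u^2)=2(\mathrm{Im}(e^{i\alpha}u))^2$ for every real $\alpha$. Therefore $e^{0.95h}\le e^{0.7h}+4$, which contradicts $h\ge100$.\qed

\section{Proof of Lemma~\ref{lem:cells}}\label{apx:cells}

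We smooth with a kernel of bounded spectrum, as in \cite{DKN}. Let $\kappa$ be the probability density on $\R^K$ proportional to
\[
\prod_{i=1}^K\Big(\frac{\sin(8qt_i)}{8qt_i}\Big)^{2q^2}.
\]
The integral of $(\sin v/v)^{2q^2}$ is $\Omega(1/q)$ over $\R$ and at most $4^{-q^2}$ over $|v|\ge2$. So $\kappa$ has mass at most $4^{-q}$ outside $[-\frac1{4q},\frac1{4q}]^K$. Its Fourier transform is supported in $[-16q^3,16q^3]^K$.

Let $F:\R^K\to[0,1]$ and $G=F*\kappa$. By Bernstein's inequality, the $N$-th derivative of $G$ along any unit vector is at most $\lambda^N$ in absolute value, where $\lambda=16q^4$. So the Taylor polynomial $H$ of $G$ at $t_0$, of degree $N-1$, satisfies
\begin{equation}\label{eq:taylor}
|G(t)-H(t)|\le(\lambda|t-t_0|)^N/N!.
\end{equation}

\paragraph{Part (a).} We may assume $\E z=0$. Choose $N$ with $q\ll N\ll Q$. Write
\[
\exp\Big(\sum_{r=3}^Nc_r(\ang{u,z})\Big)=1+\sum_{|\alpha|\ge3}b_\alpha u^\alpha.
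\]
By Lemma~\ref{lem:coeff}, $|b_\alpha|\le(30/Q)^{|\alpha|}$ for $|\alpha|\le N$. Let $\xi\sim N(0,q^{-6}I)$ be independent of $z$ and $g$. With $\mathrm{He}_\alpha$ the monic Hermite polynomials, put
\[
\omega(\xi)=1+\sum_{3\le|\alpha|\le N}b_\alpha q^{3|\alpha|}\mathrm{He}_\alpha(q^3\xi).
\]
Then $\E[\omega(\xi)e^{\ang{u,\xi}}]=\E e^{\ang{u,\xi}}\cdot(1+\sum_{3\le|\alpha|\le N}b_\alpha u^\alpha)$. Comparing generating functions gives
\begin{equation}\label{eq:match}
\E H(z+\xi)=\E[\omega(\xi)H(g+\xi)]\qquad\text{whenever }\deg H\le N.
\end{equation}
We have $\|\mathrm{He}_j\|_{L^2}=\sqrt{j!}$ and $|\mathrm{He}_j(t)|\le(|t|+j)^j$. Hence $\|\omega\|_{L^2}\le2$, and $|\omega-1|\le1/(10q)$ on the event $\mathcal G=\{\|\xi\|_\infty\le q^{-2}\}$. This event fails with probability at most $2qe^{-q^2/2}$. By Cauchy--Schwarz, $\E[(1+|\omega|)\one_{\mathcal G^c}]\le4^{-q}$.

Given $S$, let $F$ be the indicator of $S+(-\frac1{2q},\frac1{2q})^K$ and take $t_0=0$. The right side of \eqref{eq:taylor} is a polynomial of degree $N$, so \eqref{eq:match} applies to it as well as to $H$. Moreover,
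\[
\E\big[|\omega|(\lambda|g+\xi|)^N\big]/N!\le2(2\lambda\sqrt{qN})^N/N!\le2^{-N}.
\]
Therefore $|\E G(z+\xi)-\E[\omega G(g+\xi)]|\le2^{1-N}$. On $\mathcal G$ we have $\one_S(t)-4^{-q}\le G(t+\xi)\le\one_{S^+}(t)+4^{-q}$ for every $t$. It follows that
\begin{align*}
\Pr[z\in S]&\le(1+\tfrac1{10q})\Pr[g\in S^+]+O(4^{-q}),\\
(1-\tfrac1{10q})\Pr[g\in S]&\le\Pr[z\in S^+]+O(4^{-q}).
\end{align*}
So $z$ is $q$-Gaussian.

\paragraph{Part (b).} We have $F^--4^{-q}\le G\le F^++4^{-q}$. Take $t_0=\E_Vz$, so that $|z-t_0|\le\sqrt n\,q^{c_0+1}$ on $V$. For $N=\lceil20\lambda\sqrt n\,q^{c_0+1}\rceil$, the error in \eqref{eq:taylor} is at most $4^{-q}$ there. Since $z$ is affine in $x$, we may take $P(x)=H(z(x))$.

\paragraph{Part (c).} Let $\zeta=(\ell-\E_V\ell)/\scl_V(\ell)$. On $V$ it is $q$-Gaussian, with mean zero and variance at most $1$. So $\Pr_V[|\zeta|>\sqrt q]=O(e^{-q/2})$.

Consider a cell $V_i$ on which the scale has grown by more than a factor $1+q^{-1/2}$. There the scale equals the standard deviation. So $\zeta=a+\sigma\zeta'$, where $\sigma>1+q^{-1/2}$ and $\zeta'$ is $q$-Gaussian with mean $0$ and variance $1$. By symmetry assume $a\ge0$. For a standard Gaussian $g$,
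\[
\Pr_{V_i}[|\zeta|>\sqrt q]\ge\frac12\Pr\Big[g>\frac{\sqrt q}{1+q^{-1/2}}+\frac1q\Big]-2^{-q}=\Omega\big(q^{-1/2}e^{-q/2+\sqrt q}\big).
\]
Comparing the two estimates, such cells cover a fraction $O(\sqrt q\,e^{-\sqrt q})\le e^{-\sqrt q/2}$ of $V$.\qed

\end{document}
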